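# Maximizing entropic submodular functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige, Mirrokni and Vondrák proved that approximating the maximum of a nonnegative submodular function within $\frac12+\epsilon$ takes exponentially many value queries. The standard examples, such as cuts, coverage, mutual information and log-determinants, have more structure: they are built from Shannon entropies. We ask how far the factor $\frac12$ can be improved for such *entropic* functions.

We prove two lower bounds. First, a $(\frac23+\epsilon)$-approximation takes exponentially many queries even for the mutual information between a set of random variables and its complement. Second, for every fixed $k$, a $(\frac12+\epsilon)$-approximation takes exponentially many queries even for functions that are entropic on every $k$ disjoint blocks of elements. Thus no finite list of linear information inequalities suffices to beat $\frac12$.

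Nevertheless, $\frac12$ can be beaten. Using a non-Shannon inequality in an unbounded number of variables, we give a randomized polynomial-time $(\frac12+10^{-8})$-approximation for all nonnegative entropic functions. It uses only value queries and assumes nothing about the underlying distribution.

## 1 Introduction

We study the maximization of a nonnegative submodular function $f:2^X\to\mathbb R_+$, where $|X|=n$ and $f$ is given by a value oracle. We write $OPT=\max_S f(S)$. A *modular* function has the form $w_0+\sum_{i\in S}w_i$, with coefficients of any sign.

**Definition 1.1.** *A function on $2^X$ is* entropic *if it lies in the closed convex cone generated by the modular functions and the functions*
$$S\mapsto H(Y_S),\qquad S\mapsto H(Y_{X\setminus S}),$$
*where $(Y_i)_{i\in X}$ are jointly distributed random variables with finite ranges. It is* representable *if it is a modular function plus a nonnegative combination of rank functions $S\mapsto\dim\sum_{i\in S}V_i$ of subspaces over finite fields.*

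This use of "entropic" is broader than the one in information theory, since our functions need not be monotone. Entropic functions are submodular. Representable functions are entropic: let $Y_i$ be the restriction of a uniformly random linear functional to $V_i$.

The class contains cut functions of graphs, digraphs and hypergraphs, coverage minus linear costs, and the mutual information $I(Y_S;Y_{X\setminus S})$. By quantizing a Gaussian vector, it also contains $\log\det A_S$ for a positive definite matrix $A$. This last function is nonnegative when all principal minors are at least $1$.

**Background.** Feige, Mirrokni and Vondrák [7] gave the first constant-factor algorithms for nonnegative submodular functions. They also showed that a ratio of $\frac12+\epsilon$ requires exponentially many queries, even when $f$ is *symmetric*, meaning $f(S)=f(X\setminus S)$. Buchbinder, Feldman, Naor and Schwartz [4] matched this bound with the double greedy algorithm. Dobzinski and Vondrák [6] turned it into computational hardness for explicitly given functions.

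Better ratios are known for particular problems, most famously Max Cut [8]. For sums of submodular functions of bounded arity, Austrin [2] proved Unique Games hardness of $0.695$. For log-determinants, Ohsaka [17] proved NP-hardness of $\frac45$, against the general-purpose ratio $\frac12$. Li, Liu and Vondrák [12] showed that $\frac12$ can be beaten when a random set has expected value noticeably below $\frac12OPT$. This never happens for symmetric functions.

Entropy satisfies inequalities that do not follow from submodularity. The first was found by Zhang and Yeung [21]. Makarychev, Makarychev, Romashchenko and Vereshchagin [14] found a family in many variables, and Matúš [15] proved that infinitely many inequalities are needed already for four variables. Rank functions satisfy further inequalities, starting with Ingleton's [10]. Our subject is what such inequalities are worth to an approximation algorithm.

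**Our results.** To describe what inequalities in a bounded number of variables can detect, we use a local version of Definition 1.1.

**Definition 1.2.** *A function $f$ is $k$-locally representable if, for all pairwise disjoint $S_0,S_1,\dots,S_k\subseteq X$, the function $I\mapsto f(S_0\cup\bigcup_{i\in I}S_i)$ on $2^{[k]}$ is representable.*

Such a function obeys every linear inequality in $k$ variables that is valid for representable functions, with any disjoint sets in place of the variables. For $k\ge4$, this includes the Ingleton and Zhang–Yeung inequalities.

| Nonnegative functions | ALG | VQ |
|---|---|---|
| Submodular | $1/2$ [4] | $1/2$ [7] |
| $k$-locally representable, fixed $k\ge2$ | $1/2$ [4] | $\mathbf{1/2}$ |
| Entropic | $\mathbf{1/2+10^{-8}}$ | $\mathbf{2/3}$ |
| Symmetric entropic | $\mathbf{1/2+10^{-4}}$ | $\mathbf{2/3}$ |

Figure 1. New bounds are in bold. *ALG is an expected ratio achieved in randomized polynomial time. Exceeding VQ by a constant takes exponentially many value queries.*

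**Hardness results.** We construct mutual information functions for which a $(\frac23+\epsilon)$-approximation needs $e^{\Omega(\epsilon^2n)}$ queries (Theorem 4.2). They are representable, and up to an additive constant they are minimum-cut functions of networks with auxiliary vertices. We know of no earlier superpolynomial query lower bound for unconstrained maximization of entropic functions.

We then show that the threshold for $k$-locally representable functions is exactly $\frac12$ (Theorem 4.4). This strengthens the lower bound of [7]. The number of queries needed is still $\exp(n^{1-o(1)})$ when $k$ is as large as $\frac14\ln\ln n$.

**Algorithms.** The local hypothesis in that lower bound cannot be made global: every nonnegative entropic function can be maximized to a ratio above $\frac12$ by an absolute constant (Theorem 3.1). In the hard instance of [7], the optimal partition leaves no trace in the second differences of $f$ at a random set. We prove an information inequality that limits such concealment, and exploit the remaining trace by a Gaussian walk.

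We have not optimized the constants. The exact threshold for entropic functions, which lies between $\frac12+10^{-8}$ and $\frac23$, remains open.

## 2 An information inequality

We write $R+i=R\cup\{i\}$ and $R-i=R\setminus\{i\}$. For $i\ne j$, let
$$f_i(R)=f(R+i)-f(R-i),\qquad f_{ij}(R)=f_i(R-j)-f_i(R+j).$$
Submodularity says that $f_{ij}\ge0$. The following theorem bounds the effect of a large exchange by the first and second differences at a single set.

**Theorem 2.1.** *Let $f$ be entropic, $R\subseteq X$, $A\subseteq X\setminus R$ and $B\subseteq R$. Then*
$$
\begin{aligned}
&f((R\cup A)\setminus B)+f(R\cup A)+f(R\setminus B)-3f(R)\\
&\qquad\le 2\sum_{i\in A}f_i(R)-2\sum_{j\in B}f_j(R)+\frac75\sum_{i\in A,\,j\in B}f_{ij}(R).
\end{aligned}\tag{1}
$$

We derive it from a statement about random variables. The proof uses the copy technique of Zhang and Yeung [21], together with the idea of revealing a random subset of variables, as in Montanari's pinning argument [16]. The role of $\lambda$ resembles that of the index in Matúš's sequences of inequalities [15]. The quantity $T$ is Han's dual total correlation [9].

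**Lemma 2.2.** *Let $A,B$ be disjoint sets indexing random variables with finite ranges. Put*
$$M=H(Y_A)-\sum_{i\in A}H(Y_i\mid Y_B),\qquad T=H(Y_B)-\sum_{j\in B}H(Y_j\mid Y_{B-j}),$$
$$Q=\sum_{i\in A,\,j\in B}I(Y_i;Y_j\mid Y_{B-j}).$$
*Then $(1-e^{-\lambda})M\le T+\lambda Q$ for every $\lambda\in[0,1]$.*

*Proof.* For each $i\in A$, draw $Y_i'$ from the conditional distribution of $Y_i$ given $Y_B$. Given $Y_B$, these draws are independent of each other and of $Y_A$. For $K\subseteq A$, let $\phi(K)=I(Y'_K;Y_B)$. Let $\Phi(\lambda)=\mathbf E[\phi(K)]$, where $K$ contains each element of $A$ independently with probability $\lambda$.

We first bound $\Phi$ from above. By the chain rule, and because conditioning reduces entropy,
$$\phi(K)\le H(Y_B)-\sum_{j\in B}H(Y_j\mid Y_{B-j},Y'_K)=T+\sum_{j\in B}I(Y'_K;Y_j\mid Y_{B-j}).$$
Conditional independence and subadditivity give
$$I(Y'_K;Y_j\mid Y_{B-j})=H(Y'_K\mid Y_{B-j})-\sum_{i\in K}H(Y'_i\mid Y_B)\le\sum_{i\in K}I(Y_i;Y_j\mid Y_{B-j}).$$
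Hence $\Phi(\lambda)\le T+\lambda Q$.

For the lower bound, data processing gives $I(Y_A;Y'_K)\le\phi(K)$. Therefore
$$H(Y_A)\le\phi(K)+H(Y_A\mid Y'_K)\le\phi(K)+\sum_{i\in A}H(Y_i\mid Y'_{K-i}).$$
The triples $(Y_i,Y_B,Y'_{K-i})$ and $(Y'_i,Y_B,Y'_{K-i})$ have the same distribution, so
$$H(Y_i\mid Y'_{K-i})-H(Y_i\mid Y_B)=I(Y'_i;Y_B\mid Y'_{K-i})=\phi(K+i)-\phi(K-i).$$
It follows that
$$M\le\phi(K)+\sum_{i\in A}\big(\phi(K+i)-\phi(K-i)\big).$$
The expectation of the last sum is $\Phi'(\lambda)$. Thus $(e^\lambda\Phi)'\ge e^\lambda M$. Since $\Phi(0)=0$, we get $\Phi(\lambda)\ge(1-e^{-\lambda})M$. □

*Proof of Theorem 2.1.* Inequality (1) is linear in $f$, is preserved by limits, and is an equality for modular functions. For the function $S\mapsto f(X\setminus S)$, it becomes the inequality for $f$ at $X\setminus R$, with $A$ and $B$ exchanged. So it suffices to treat $f(S)=H(Y_S)$.

Apply Lemma 2.2 conditionally on each value of $Y_{R\setminus B}$, and average. The three quantities become
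$$M=f((R\cup A)\setminus B)-f(R\setminus B)-\sum_{i\in A} f_i(R),$$
$$T=f(R)-f(R\setminus B)-\sum_{j\in B}f_j(R),\qquad Q=\sum_{i\in A,\,j\in B}f_{ij}(R).$$
Taking $\lambda=\ln2<0.7$ gives $M\le2T+\frac75Q$. Adding the submodular inequality $f(R\cup A)-f(R)\le\sum_{i\in A}f_i(R)$ yields (1). □

We will use (1) in fractional form. The *multilinear extension* $F(x)$ is the expected value of $f$ on a set containing each $i$ independently with probability $x_i$.

**Corollary 2.3.** *Let $f$ be entropic. Let $\alpha,\beta\ge0$ be vectors with disjoint supports, such that $x+\alpha$ and $x-\beta$ lie in $[0,1]^X$. Then*
$$F(x+\alpha-\beta)+F(x+\alpha)+F(x-\beta)-3F(x)\le2\langle\nabla F(x),\alpha-\beta\rangle-\frac75\sum_{i,j}\alpha_i\beta_j\,\partial_i\partial_jF(x).$$

*Proof.* Take independent uniform $\theta_i\in[0,1]$, and apply (1) to
$$R=\{i:\theta_i\le x_i\},\quad A=\{i:x_i<\theta_i\le x_i+\alpha_i\},\quad B=\{j:x_j-\beta_j<\theta_j\le x_j\}.$$
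The difference $f_i(R)$ is independent of $\theta_i$ and has mean $\partial_iF(x)$. Likewise, $f_{ij}(R)$ is independent of $(\theta_i,\theta_j)$ and has mean $-\partial_i\partial_jF(x)$. Now take expectations. □

## 3 Adaptive algorithms

**Theorem 3.1.** *There is a randomized polynomial-time algorithm which, given a value oracle for a nonnegative entropic function, returns a set of expected value at least $(\frac12+10^{-8})OPT$. If the function is also symmetric, the expected value is at least $(\frac12+10^{-4})OPT$.*

We run two algorithms and return the better set. The first succeeds when $F$ is large enough on the diagonal of the cube, and the second succeeds otherwise.

In the analysis we scale $f$ so that $OPT=1$. Fix an optimal set $C$, let $D=X\setminus C$, and let $h(p)=F(p\mathbf 1)$. Throughout this section, $\epsilon$ is a sufficiently small absolute constant, and $O(\cdot)$ hides only absolute constants independent of $\epsilon$.

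The partial derivatives of $F$ of orders one, two and three are bounded by $1$, $2$ and $4$ in absolute value. By Hoeffding's inequality, polynomially many queries estimate them, or their averages over a random point, to any inverse polynomial accuracy with high probability. This does not require knowing $OPT$. As usual, numerical operations and Gaussian sampling are carried out to polynomially many bits.

### 3.1 Gaussian ascent

Define
$$\psi(u)=\begin{cases}\frac12e^u,&u\le0,\\[2pt] 1-\frac12e^{-u},&u\ge0,\end{cases}\qquad\text{so that}\quad\psi'=\min(\psi,1-\psi).$$
For $u\in\mathbb R^X$, let $G(u)=F(\psi(u))$, with $\psi$ applied to each coordinate. For a vector $v$ and a positive semidefinite matrix $\Sigma$ with unit diagonal, let
$$\Gamma(u;v,\Sigma)=\sum_iv_i\,\partial_iG(u)+\sum_{i<j}(\Sigma_{ij}-1)\,\partial_i\partial_jG(u).$$

The algorithm starts with one Gaussian shared by all coordinates. It gradually replaces this by noise whose correlations are chosen by a semidefinite program. Walks guided by semidefinite programs appear in [3, 1], and ascent guided by the Hessian appears in [19].

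**The Gaussian Ascent algorithm: GA.**

1. Let $t_0=1/400$, $\eta=t_0/\lceil n^6/\epsilon^2\rceil$ and $y_0=0$. Perform Steps 2 and 3 for $t=0,\eta,\dots,t_0-\eta$.
2. Write $U_t=y_t+\sqrt{t_0-t}\;g\mathbf 1$, where $g$ is an independent standard Gaussian. Choose $v\in[-\frac{20}7,\frac{20}7]^X$ and $\Sigma\succeq0$ with unit diagonal to maximize $\mathbf E_g[\Gamma(U_t;v,\Sigma)]$ within $\epsilon$.
3. Sample $Z\sim N(0,\Sigma)$ and set $y_{t+\eta}=y_t+\eta v+\sqrt\eta\,Z$.
4. Return a set containing each $i$ independently with probability $\psi(y_{t_0,i})$.

Step 2 is a semidefinite program whose coefficients are estimated by sampling. We make its failure probability at most $\epsilon/n^2$. Since $|\Gamma|=O(n^2)$, its expected error is $O(\epsilon)$.

**Lemma 3.2.** *Let $f$ be nonnegative and entropic, and let $\delta\ge0$. Suppose that*
$$h(p)+h(1-p)\ge4p(1-p)-2\delta\qquad\text{for all }p\in[0,1].\tag{2}$$
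*Then GA returns a set of expected value at least $\frac12+1.7\cdot10^{-4}-\delta$.*

*Proof.* Let $V(t)=\mathbf E[G(U_t)]$. The expected value of the output is $V(t_0)$.

*The initial value.* The number $p=\psi(\sqrt{t_0}\,g)$ is distributed symmetrically about $\frac12$, and $|p-\frac12|\le\frac12\sqrt{t_0}\,|g|$. By (2),
$$V(0)\ge\mathbf E[2p(1-p)]-\delta\ge\tfrac12-\tfrac12t_0-\delta.\tag{3}$$

*One step.* Condition on $y_t,v,\Sigma$. For $0\le s\le\eta$, let
$$u(s)=y_t+sv+\sqrt s\,Z+\sqrt{t_0-t-s}\;g\mathbf 1 .$$
The mean of this Gaussian vector changes at rate $v$, and its covariance changes at rate $\Sigma-\mathbf 1\mathbf 1^{\mathsf T}$, which has zero diagonal. Gaussian integration by parts, as in Slepian's interpolation [18], gives
$$\mathbf E[G(u(\eta))]-\mathbf E[G(u(0))]=\int_0^\eta\mathbf E[\Gamma(u(s);v,\Sigma)]\,ds.$$
This identity involves only $\psi$ and $\psi'$. So it holds for our $\psi$ by taking smooth approximations for which both converge uniformly.

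The function $\Gamma$ is $O(n^2)$-Lipschitz in $u$ for the $\ell_1$ norm, and $\mathbf E\|u(s)-u(0)\|_1=O(n\sqrt\eta)$. Removing the conditioning, we obtain
$$V(t+\eta)-V(t)\ge\eta\big(\mathbf E[\Gamma(U_t;v,\Sigma)]-O(\epsilon)\big).\tag{4}$$

*Comparison with the optimum.* Let $\sigma=\mathbf 1_C-\mathbf 1_D$. The pair $(\frac{20}7\sigma,\sigma\sigma^{\mathsf T})$ is feasible in Step 2. Put $x=\psi(U_t)$. Let $\alpha$ equal $\psi'(U_t)$ on $C$ and zero on $D$. Let $\beta$ equal $\psi'(U_t)$ on $D$ and zero on $C$. Corollary 2.3 applies, and gives
$$
\begin{aligned}
\Gamma(U_t;\tfrac{20}7\sigma,\sigma\sigma^{\mathsf T})
&=\tfrac{20}7\langle\nabla F(x),\alpha-\beta\rangle-2\sum_{i,j}\alpha_i\beta_j\,\partial_i\partial_jF(x)\\
&\ge\tfrac{10}7\big(F(x+\alpha-\beta)+F(x+\alpha)+F(x-\beta)-3F(x)\big).
\end{aligned}\tag{5}
$$

To bound the first three terms, we use a theorem of Lovász [13]. For a submodular $f$ and any random set $S$,
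$$\mathbf E[f(S)]\ge\int_0^1f(\{i:\Pr[i\in S]\ge\theta\})\,d\theta.$$
As $f$ is nonnegative, this implies $\mathbf E[f(S)]\ge p-q$ whenever the marginal probabilities are at least $p$ on $C$ and at most $q$ on $D$.

Given the past, each increment $\sqrt\eta Z_i$ has law $N(0,\eta)$. Thus $U_{t,i}$ is an $N(0,t_0)$ variable plus a drift of absolute value at most $3t$. Since $\sqrt{t_0/2\pi}<0.02$, the positive and negative parts of $U_{t,i}$ each have mean at most $\zeta=0.02+3t$. Moreover,
$$\psi(u)+\psi'(u)\ge1-(-u)_+,\qquad\psi(u)-\psi'(u)\le u_+,\qquad0\le\psi'\le\tfrac12.$$
Consequently, every coordinate of $\mathbf E[x]$ is within $\frac32t$ of $\frac12$, and
$$\mathbf E[x_i+\alpha_i]\ge1-\zeta\quad(i\in C),\qquad\mathbf E[x_j-\beta_j]\le\zeta\quad(j\in D).$$
Lovász's theorem now gives
$$\mathbf E[F(x+\alpha-\beta)+F(x+\alpha)+F(x-\beta)]\ge(1-2\zeta)+2\big(\tfrac12-\tfrac32t-\zeta\big)=1.92-15t.$$

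*Summing the steps.* Together with (4) and (5), this shows
$$V(t+\eta)\ge V(t)+\tfrac{10}7\eta\big(1.92-15t-3V(t)\big)-O(\epsilon\eta).$$
The right side is increasing in $V(t)$, so
$$V(t+\eta)\ge\min\{V(t),0.501\}+\tfrac{10}7\eta\,(0.417-15t)-O(\epsilon\eta).$$
For small $\epsilon$, the increments here are positive. Their sum is at least
$$\tfrac{10}7(0.417-7.5t_0)\,t_0-O(\epsilon)\ge0.568\,t_0.$$
By (3), $V(t_0)\ge\min\{0.501,\ \frac12+0.068\,t_0-\delta\}$. This proves the lemma, as $0.068\,t_0=1.7\cdot10^{-4}$. □

### 3.2 Double greedy

We use a continuous form of double greedy [4] in which all coordinates move together, as in [5]. Li, Liu and Vondrák [12] related the performance of such an algorithm to $h(\frac12)$. We need a statement of this kind along the whole diagonal.

**The Double Greedy algorithm: DG.**

1. Let $x(0)=0$, and write $y(t)=x(t)+(1-t)\mathbf 1$. Split $[0,1]$ into $\lceil n^2/\epsilon\rceil$ equal intervals.
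2. At the start of each interval, estimate $\partial_iF(x)$ and $-\partial_iF(y)$ within $\epsilon/n$. Let $a_i$ and $b_i$ be the positive parts of the estimates.
3. During the interval, increase $x_i$ at rate $r_i=a_i/(a_i+b_i)$. If $a_i=b_i=0$, use $r_i=\frac12$.
4. Return a set sampled independently with probabilities $z=x(1)=y(1)$.

Call a run *accurate* if all its estimates meet the stated bound. We take enough samples that this has probability at least $1-\epsilon$.

**Lemma 3.3.** *Let $f$ be nonnegative and submodular, and let $0\le c\le1$. If some accurate run has $F(z)\le\frac12+c$, then (2) holds with $2\delta=\sqrt{8c+16c^2}+2c+O(\sqrt\epsilon)$.*

*Proof.* Throughout each interval, the estimates remain within $3\epsilon/n$ of the current derivatives. By submodularity, every $w$ with $x(t)\le w\le y(t)$ satisfies
$$-b_i-3\epsilon/n\le\partial_iF(w)\le a_i+3\epsilon/n.\tag{6}$$
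Define the following functions of $t$, reading $0/0$ as $0$:
$$L=\sum_i(a_i+b_i),\qquad\Delta=\sum_i|a_i-b_i|,\qquad Q=\sum_i\frac{(a_i-b_i)^2}{a_i+b_i},$$
$$P=F(x)+F(y),\qquad J=F\big(x+(1-t)\mathbf 1_C\big).$$
A coordinate with $a_i=b_i=0$ contributes a nonnegative amount to $P'$, by submodularity. Hence the choice of $r$ and (6) give
$$P'\ge\sum_i\frac{a_i^2+b_i^2}{a_i+b_i}-O(\epsilon)=\frac{L+Q}2-O(\epsilon),$$
$$J'\ge-\sum_i\frac{a_ib_i}{a_i+b_i}-O(\epsilon)=-\frac{L-Q}4-O(\epsilon).$$
So $(P+2J)'\ge Q-O(\epsilon)$. We have $P(0)\ge0$, $J(0)=1$, $P(1)=2F(z)$ and $J(1)=F(z)$. Therefore $P+2J\ge2-O(\epsilon)$ at all times, and
$$\int_0^1Q\le4c+O(\epsilon),\qquad\int_0^1L\le2+4c+O(\epsilon),\qquad\int_0^1\Delta\le\sqrt{8c+16c^2}+O(\sqrt\epsilon).\tag{7}$$
The last bound follows from the other two by Cauchy–Schwarz.

Next, (6) implies
$$2J-P\le(1-t)\Big(\sum_{i\in C}a_i+\sum_{i\in D}b_i\Big)+O(\epsilon)\le(1-t)\frac{L+\Delta}2+O(\epsilon).$$
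The left side is at least $2-2P-O(\epsilon)$, and $L/2\le P'+O(\epsilon)$. So for a suitable absolute constant $K$, the function $\Psi=1-P-K\epsilon$ satisfies $2\Psi\le(1-t)(\Delta/2-\Psi')$. Equivalently,
$$\Big(\frac{\Psi}{(1-t)^2}\Big)'\le\frac{\Delta}{2(1-t)^2}.$$
Integrating, and using $\Psi(0)\le1$, gives
$$P(t)\ge t(2-t)-\frac12\int_0^1\Delta-O(\epsilon).\tag{8}$$

It remains to compare $P$ with the diagonal. Fix $t$, and consider the paths
$$x(s)+\tfrac{t-s}2\mathbf 1\qquad\text{and}\qquad y(s)-\tfrac{t-s}2\mathbf 1,\qquad0\le s\le t.$$
They lead from $\frac t2\mathbf 1$ to $x(t)$ and from $(1-\frac t2)\mathbf 1$ to $y(t)$. Both stay between $x(s)$ and $y(s)$, and both have velocity $r-\frac12\mathbf 1$. By (6), $F$ changes along each at rate at most
$$\sum_i|r_i-\tfrac12|\max(a_i,b_i)+O(\epsilon)=\frac{\Delta+Q}4+O(\epsilon).$$
With (8), this yields
$$h(\tfrac t2)+h(1-\tfrac t2)\ge t(2-t)-\int_0^1\Delta-\frac12\int_0^1Q-O(\epsilon).$$
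Set $t=2\min(p,1-p)$ and apply (7). □

*Proof of Theorem 3.1.* Suppose that (2) holds with $\delta=1.6\cdot10^{-4}$. Then GA achieves $\frac12+10^{-5}$.

Otherwise, take $c=1.2\cdot10^{-8}$, for which $\sqrt{8c+16c^2}+2c<3.1\cdot10^{-4}$. For small $\epsilon$, Lemma 3.3 shows that every accurate run of DG has $F(z)>\frac12+c$. So DG achieves $(1-\epsilon)(\frac12+c)\ge\frac12+10^{-8}$.

Finally, Lemma 2.3 of [7], applied to $C$ and $D$, gives $h(p)\ge p(1-p)(f(C)+f(D))$ for every nonnegative submodular $f$. For symmetric $f$ this gives (2) with $\delta=0$, and Lemma 3.2 applies. □

## 4 Inapproximability results

Both lower bounds use the hidden partition of [7]. Let $n=2m$ and $X=C\cup D$ with $|C|=|D|=m$, and write
$$d(S)=|S\cap C|-|S\cap D|.$$
The following lemma is their indistinguishability argument.

**Lemma 4.1.** *Suppose that for each such partition, $f_C$ is a nonnegative function with $f_C(S)=|S|(n-|S|)$ whenever $|d(S)|\le\tau$. For every randomized algorithm making at most $e^{\tau^2/(4n)}$ queries, there is a $C$ for which its expected value is at most $m^2+4e^{-\tau^2/(4n)}OPT$.*

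*Proof.* Fix the random bits and run the algorithm on the function $|S|(n-|S|)$. Its queries and output form a list of at most $2e^{\tau^2/(4n)}$ sets. For a uniformly random $C$, Hoeffding's inequality for sampling without replacement gives $\Pr[|d(S)|>\tau]\le2e^{-\tau^2/(2n)}$ for each of them. If none has $|d(S)|>\tau$, the run on $f_C$ is identical, and its output has value at most $m^2$. Average over the random bits, and choose $C$ minimizing the probability of the exceptional event. □

The hard function of [7] can be written as
$$|S|(n-|S|)+(|d(S)|-\epsilon n)_+^2.$$
For small $\epsilon$ and large $n$, it is not entropic. Indeed, let $R$ contain half of $C$ and half of $D$, and take $A=C\setminus R$ and $B=R\cap D$. The left side of (1) is $(\frac14-O(\epsilon))n^2$, while the right side is at most $\frac7{40}n^2$.

### 4.1 Mutual information

We show that halving the second term of that function, and rounding up, makes it representable.

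**Theorem 4.2.** *Fix $0<\epsilon\le\frac13$, and let $n$ be even and sufficiently large. No algorithm making at most $e^{\epsilon^2n/64}$ value queries achieves expected value $(\frac23+\epsilon)OPT$ on all nonnegative symmetric representable functions. This holds even for functions of the form $I(Y_S;Y_{X\setminus S})$, where the $Y_i$ are linear images of a uniform vector over a finite field.*

We need a standard generic subspace construction.

**Lemma 4.3.** *Let $g$ on $2^{X+y}$ be a rank function over a finite field plus a modular function with integer coefficients. Then $S\mapsto\min\{g(S),g(S+y)\}$ on $2^X$ has the same form, over a finite extension field.*

*Proof.* Let $r$ be the rank function, write $V_S=\sum_{i\in S}V_i$, and let $-w$ be the modular coefficient of $y$. It suffices to represent $\min\{r(S),r(S+y)-w\}$.

If $w\le0$, this is $r(S)$. If $w\ge\dim V_y$, it is $r(S+y)-w$, which is the rank modulo $V_y$ plus a constant.

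Otherwise, extend the field and choose a $w$-dimensional subspace $Z\subseteq V_y$ in general position with respect to the finitely many subspaces $V_y\cap V_S$. Then
$$\dim(V_S+Z)=\min\{r(S)+w,\ r(S+y)\}$$
for all $S$. The rank modulo $Z$ is the required function. □

*Proof of Theorem 4.2.* Let $\tau=\lceil\epsilon n/4\rceil$ and
$$f_C(S)=|S|(n-|S|)+\Big\lceil\tfrac12(|d(S)|-\tau)_+^2\Big\rceil .$$
This function is nonnegative and symmetric, and $f_C(\emptyset)=f_C(X)=0$.

Write $a=|S\cap C|$ and $b=|S\cap D|$. The second term of $f_C$ is the minimum of $(p-a)^2+(q-b)^2$ over integers $p,q\in[0,m]$ with $|p-q|\le\tau$. The minimum is attained by moving $a$ and $b$ toward each other by amounts that differ by at most one. Expanding the squares gives
$$f_C(S)=n|S|-2ab+\min_{|p-q|\le\tau}\big(p^2+q^2-2ap-2bq\big).\tag{9}$$

We encode $p$ and $q$ in unary, as in Ishikawa's graph construction [11]. For $u,w\in\{0,1\}^m$, let
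$$\Pi(u,w)=\sum_{s=1}^{m-1}\big[u_{s+1}(1-u_s)+w_{s+1}(1-w_s)\big]+\sum_{s=1}^{m-\tau}\big[u_{s+\tau}(1-w_s)+w_{s+\tau}(1-u_s)\big].$$
This nonnegative integer is zero exactly when $u=1^p0^{m-p}$ and $w=1^q0^{m-q}$ with $|p-q|\le\tau$. Since $\sum_{s\le p}(2s-1)=p^2$, equation (9) says that $f_C(S)=\min_{u,w}E(S,u,w)$, where
$$E=n|S|-2ab+\sum_{s=1}^m\big[(2s-1-2a)u_s+(2s-1-2b)w_s\big]+N\,\Pi(u,w)$$
and $N$ is a sufficiently large integer.

Now $E$ is a quadratic polynomial with integer coefficients in $u$, $w$ and the indicator vector of $S$. All its quadratic coefficients are nonpositive, so it is an $s$–$t$ cut function up to an additive constant. For Boolean $z,z'$ we have $-zz'=\max(z,z')-z-z'$, and $\max(z,z')$ is the rank function of two equal lines. By taking direct sums, $E$ is a rank function plus an integer modular function.

Applying Lemma 4.3 to each of the $2m$ auxiliary variables, we find that $f_C$ is a rank function $r$ plus a modular function. Moreover,
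$$2f_C(S)=f_C(S)+f_C(X\setminus S)-f_C(X)-f_C(\emptyset)=r(S)+r(X\setminus S)-r(X).$$
Up to the logarithm of the field size, this is the mutual information of the linear variables associated with $r$. The functions $f_C$ differ only by permutations of $X$, so one field serves for all $C$.

For large $n$ we have $\tau\le\epsilon m$, and hence
$$OPT\ge f_C(C)\ge m^2+\tfrac12(m-\tau)^2\ge(\tfrac32-\epsilon)m^2.$$
Thus $m^2\le(\frac23+\frac47\epsilon)OPT$. Since $\tau^2/(4n)\ge\epsilon^2n/64$, Lemma 4.1 completes the proof. □

### 4.2 Locally representable functions

Our algorithm uses (1) with sets $A$ and $B$ of unbounded size. We now show that inequalities in boundedly many variables give no constant improvement over $\frac12$.

**Theorem 4.4.** *Fix $0<\epsilon\le\frac12$ and $k\ge2$, and let $n$ be even. Achieving expected value $(\frac12+\epsilon)OPT$ on all nonnegative, symmetric, $k$-locally representable functions requires $e^{\Omega(n)}$ value queries, where the implied constant depends on $k$ and $\epsilon$. If instead $k$ may grow with $n$, subject to $k\le\frac14\ln\ln n$, then $\exp(n^{1-o(1)})$ queries are required.*

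The idea is to reveal the hidden partition slowly, over many scales of $|d(S)|$. Smoothing on a logarithmic scale is also used in the symmetry gap construction [20]. Here we must in addition represent $k$ blocks whose sizes may be very different.

We need two lemmas about functions of $z\in\{0,1\}^k$. To *charge* $c\ge0$ to a pair $\{i,i'\}$ means to subtract $c\,z_iz_{i'}$. This preserves representability. Put $K=12^k$.

**Lemma 4.5.** *Suppose that $e(z)$ depends only on the coordinates in $J\subseteq[k]$, and $|e|\le1$. Then $e$ becomes representable after charging $3^k$ to each pair in $J$.*

*Proof.* Let $z_I=\prod_{i\in I}z_i$. The coefficient of $z_I$ in the multilinear expansion of $e$ has absolute value at most $2^{|I|}$, and these bounds sum to at most $3^k$. So it suffices to show, for $|I|\ge2$, that
$$-z_I\qquad\text{and}\qquad z_I-\sum_{\{i,i'\}\subseteq I}z_iz_{i'}$$
are representable. Both are concave functions of the integer $s=\sum_{i\in I}z_i$. Any such function is affine in $s$ plus a nonnegative combination of the functions $\min(s,a)$, with $a$ a positive integer. These are rank functions of vectors in general position. □

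The second lemma lets other coordinates control the interaction of a pair, with no charge to that pair.

**Lemma 4.6.** *Let $j\ne l$, let $L\subseteq[k]\setminus\{j,l\}$, and let $w:\{0,1\}^L\to[0,1]$. Then $-z_jz_l\,w(z_L)$ becomes representable after charging $K$ to each pair in $L\cup\{j,l\}$ that meets $L$.*

*Proof.* First let $w$ be the indicator of the event $z_L=\mathbf 1_P$, where $P\subseteq L$. Take independent vectors $e_0$ and $e_i$, $i\in P$. Assign $e_i$ to each $i\in P$, assign $e_0$ to $j$ and to each element of $L\setminus P$, and assign $e_0+\sum_{i\in P}e_i$ to $l$. Let $r$ be the resulting rank function.

Fix $z_L$, and consider the coefficient of $z_jz_l$ in $r$.

- If an element of $L\setminus P$ is present, then $j$ adds nothing, and the coefficient is $0$.
- If only a proper subset of $P$ is present, then $j$ and $l$ add independent vectors, and the coefficient is $0$.
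- If exactly $P$ is present, then $j$ and $l$ add the same new direction, and the coefficient is $-1$.

Therefore
$$-z_jz_l\,w(z_L)=r-r|_{z_l=0}-\big(r|_{z_j=0}-r|_{z_j=z_l=0}\big).$$
The second term is bounded by $k$ and depends only on $L+j$. The term in parentheses is bounded by $1$ and depends only on $L+l$. By Lemma 4.5, it is enough to charge $(k+1)3^k$ to each pair meeting $L$.

A general $w$ is a combination of at most $2^{k-2}$ such indicators, with coefficients in $[0,1]$. Finally, $2^{k-2}(k+1)3^k\le K$. □

*Proof of Theorem 4.4.* Set
$$\delta=\frac\epsilon2,\qquad\Lambda=\frac{2k^2K}\delta,\qquad\rho=\frac1{3\Lambda\sqrt{k\Lambda}},\qquad\tau=\delta m\,e^{-1/\rho}.$$
Let $\chi(t)=0$ for $|t|\le\tau$, and $\chi(t)=\min\{1,\rho\ln(|t|/\tau)\}$ otherwise. Define $\varphi$ by $\varphi''=2\chi$ and $\varphi(0)=\varphi'(0)=0$. Our hard function is
$$f_C(S)=|S|(n-|S|)+(1-\delta)\,\varphi(d(S)).$$
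It is nonnegative and symmetric, and its second term vanishes when $|d(S)|\le\tau$.

*The gap.* Since $\chi(t)=1$ for $|t|\ge\delta m$, we have $\varphi(m)\ge(1-\delta)^2m^2$. Hence $OPT\ge f_C(C)\ge(2-3\delta)m^2$, which gives $m^2\le(\frac12+\frac35\epsilon)OPT$.

For fixed $k$, we have $\tau=\Omega(n)$. In general, $1/\rho=O(k^{7/2}42^k)$ for fixed $\epsilon$. As $\ln42<4$, this is $o(\ln n)$ when $k\le\frac14\ln\ln n$, and then $\tau=n^{1-o(1)}$. In both cases, Lemma 4.1 gives the stated query bound.

It remains to prove that $f_C$ is $k$-locally representable. As $k\ge2$, this also proves submodularity.

*Expansion by pairs.* Fix disjoint sets $S_0,\dots,S_k$, and let $g(z)=f_C(S_0\cup\bigcup_{z_i=1}S_i)$. Put $s_i=|S_i|$ and $d_i=d(S_i)$, so that $|d_i|\le s_i$. Discard any empty blocks among $S_1,\dots,S_k$, and order the rest so that $s_1\ge s_2\ge\cdots$.

Group the monomials of $g$ of degree at least two by their two largest indices. This gives
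$$g(z)=\text{a modular function}-\sum_{j<l}z_jz_l\,w_{jl}(z_1,\dots,z_{j-1}).$$
Here $-w_{jl}$ is the mixed difference of $g$ in $z_j$ and $z_l$, with all other coordinates after $j$ set to zero. Explicitly,
$$w_{jl}=2s_js_l-(1-\delta)\,\omega_{jl}\Big(d_0+\sum_{1\le i<j}d_iz_i\Big),\qquad\omega_{jl}(t)=2\int_0^{d_l}\!\!\int_0^{d_j}\chi(t+a+b)\,da\,db.$$
Since $0\le\chi\le1$, we have $|\omega_{jl}|\le2s_js_l$, and so
$$2\delta s_js_l\le w_{jl}\le4s_js_l.\tag{10}$$

*Slow variation.* From $\ln(1+x)\le\sqrt x$ we get, for $u\ne0$ and $u+v\ne0$,
$$|\chi(u+v)-\chi(u)|\le\rho\,\big|\ln|u+v|-\ln|u|\big|\le\rho\sqrt{|v|}\,\big(|u|^{-1/2}+|u+v|^{-1/2}\big).$$
The integral of $|u|^{-1/2}$ over any interval of length at most $s_j$ is at most $3\sqrt{s_j}$. Therefore
$$|\omega_{jl}(t+v)-\omega_{jl}(t)|\le12\rho\,s_js_l\sqrt{|v|/s_j}.\tag{11}$$

Let $L_j=\{i\ge1:s_i>\Lambda s_j\}$ index the blocks much larger than $S_j$. Let $w^0_{jl}$ be $w_{jl}$ with the coordinates outside $L_j$ set to zero. This changes the argument of $\omega_{jl}$ by at most $k\Lambda s_j$. By (11),
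$$|w_{jl}-w^0_{jl}|\le12\rho\sqrt{k\Lambda}\;s_js_l=\frac4\Lambda s_js_l.\tag{12}$$

*Accounting for the charges.* Split each term of $g$ as
$$-z_jz_lw_{jl}=-2\delta s_js_l\,z_jz_l-z_jz_l\big(w^0_{jl}-2\delta s_js_l\big)-z_jz_l\big(w_{jl}-w^0_{jl}\big).$$
Taken over all $j<l$, the first terms supply a charge of $2\delta s_is_{i'}$ to every pair $\{i,i'\}$. We check that this suffices to make all the other terms representable.

- By (10) and Lemma 4.6, the second term needs a charge of $4Ks_js_l$ on each pair in $L_j\cup\{j,l\}$ that meets $L_j$. Such a pair has $s_is_{i'}\ge\Lambda s_js_l$. So the charge is at most $(4K/\Lambda)s_is_{i'}$.
- By (12) and Lemma 4.5, the third term needs a charge of at most $(4K/\Lambda)s_js_l$ on each pair in $\{1,\dots,j\}\cup\{l\}$. Such a pair has $s_is_{i'}\ge s_js_l$. So this charge is also at most $(4K/\Lambda)s_is_{i'}$.

There are at most $k^2/2$ choices of $j<l$. The total charge needed on $\{i,i'\}$ is therefore at most
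$$\frac{k^2}2\cdot\frac{8K}\Lambda\,s_is_{i'}=2\delta s_is_{i'}.$$
Hence $g$ is a sum of representable functions. □
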